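\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PIVOT}{\texttt{PIVOT}}

\title{A Short Proof for Massively Parallel Correlation Clustering\\ in Bounded Arboricity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of $n$ items that contradicts as few pairwise ``similar'' and ``dissimilar'' labels as possible.
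Suppose that the similar pairs form a graph of arboricity $\lambda$.
Cambus, Choo, Miikonen and Uitto (DISC~'21) obtained an expected 3-approximation in $\cO(\log\lambda\cdot\log^3\log n)$ rounds of Massively Parallel Computation (MPC) with strongly sublinear memory, and in $\cO(\log\lambda\cdot\log\log n)$ rounds if every vertex has a machine of its own.

We give a short proof of their theorem, and it yields the faster bound without the extra machines.
The proof rests on one lemma about randomized greedy MIS: once the ranks up to $t$ have been processed, a vertex of rank at most $3t/2$ depends on $k$ or more other undecided vertices with probability at most $2^{-k}$, whatever the degrees are.
The lemma holds because certain events are disjoint.
It replaces the degree decay lemma, the Chernoff bounds, the shattering argument and the theorem of Fischer and Noever used in the original proof.
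\end{abstract}

\section{Introduction}

Many datasets come with pairwise judgements of similarity and no indication of how many groups they contain.
Correlation clustering~\cite{BBC04} models such data as a complete signed graph $G=(V,E^+\cup E^-)$.
A partition of $V$ into clusters pays one \emph{disagreement} for each positive edge that it cuts and for each negative edge that it does not cut.
The aim is to pay as little as possible.

The \PIVOT{} algorithm of Ailon, Charikar and Newman~\cite{ACN08} achieves ratio 3 in expectation.
Its cluster centers are the greedy maximal independent set (MIS) of $(V,E^+)$ under a random vertex ordering, so running it in parallel amounts to computing that set in parallel.

Cambus, Choo, Miikonen and Uitto (CCMU)~\cite{CCMU21} considered inputs in which $(V,E^+)$ has arboricity $\lambda$.
Their main result has two parts.
Vertices of degree above $\cO(\lambda)$ can be made singletons without harming the ratio, and on the remaining graph \PIVOT{} can be simulated in $\cO(\log\lambda\cdot\poly(\log\log n))$ rounds.
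Most of the work lies in the second part.
We prove both parts, and the substantial simplification is in the second.

\subsection{Computational model}

In the MPC model~\cite{KSV10,GSZ11}, the vertices and positive edges are spread over machines that each hold $S$ words of $\cO(\log n)$ bits.
A round consists of local computation followed by an exchange of messages, in which each machine sends and receives $\cO(S)$ words.
We count rounds.

\subsection{Our contributions}

\begin{enumerate}
\item We compute randomized greedy MIS on graphs of maximum degree $\Delta$ in $\cO(\log\Delta\cdot\log\log n)$ rounds, with strongly sublinear local memory and near-linear total memory (Theorem~\ref{thm:mis}).
The bound of CCMU in this regime is $\cO(\log\Delta\cdot\log^3\log n)$.
The analysis needs a single probabilistic estimate, Lemma~\ref{lem:tail}, which we prove from first principles.
\item We reprove the reduction to degree $\cO(\lambda)$ with its original constants (Theorem~\ref{thm:reduction}).
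The charging argument is that of CCMU; we only shorten the bound on cluster sizes.
\item Together these give an expected 3-approximation in $\cO(\log\lambda\cdot\log\log n)$ rounds (Theorem~\ref{thm:main}), which implies both round bounds of CCMU.
\end{enumerate}
We use two outside results, both of which CCMU also rely on: the ratio of sequential \PIVOT{}, and the basic constant-round MPC primitives.

\subsection{Outline and notation}

\subsubsection{Outline}

Section~\ref{sec:techniques} states the outside results and explains the idea.
Section~\ref{sec:mis} treats greedy MIS, Section~\ref{sec:structural} treats high-degree vertices, and Section~\ref{sec:application} combines them.
Section~\ref{sec:conclusion} lists open questions.
One routine MPC implementation is in Appendix~\ref{sec:deferred}.

\subsubsection{Notation}

For a signed graph, $n=|V|\ge2$ and $m=|E^+|$.
Neighbors, the degree $d(v)$ and the arboricity always refer to positive edges.
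Arboricity at most $\lambda$ means that any $s\ge1$ vertices span at most $\lambda(s-1)$ positive edges.
As in~\cite{CCMU21}, the algorithm is given $\lambda\ge1$.
We write $\cost(\cC)$ for the number of disagreements of a clustering $\cC$, and $\OPT(G)$ for the minimum cost.
Inside $\cO(\cdot)$, $\log x$ stands for $\max\{1,\log_2x\}$.
``With high probability'' means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

\begin{model}[Strongly sublinear MPC regime]\label{model}
Each machine has $S=\widetilde{\cO}(n^\delta)$ words for a fixed $0<\delta<1$, and the total memory is $\widetilde{\cO}(m+n)$ words.
\end{model}

We use $\cO(m+n\log^2n)$ words in total; the $\cO(\log\lambda\cdot\log^3\log n)$-round algorithm of CCMU likewise stores $\poly(\log n)$ words per vertex.
Their second model provides a machine for every vertex, and our algorithm runs there unchanged.

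\subsection{Further related work}

Following CCMU, we abbreviate lists of more than three authors by initials.

Later work reduced the round complexity of correlation clustering on all graphs.
BCMT~\cite{BCMT22} obtained ratio $3+\eps$ in $\cO(1/\eps)$ rounds, and Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM24} obtained it in $\cO(\log(1/\eps))$ rounds.
Both truncate \PIVOT{}, and their guarantees stay above 3.
CLPTYZ~\cite{CLPTYZ24} reached a ratio below 2 in constantly many rounds.
As a clustering guarantee this is stronger than the theorem proved here, but it needs preclustering and a parallel implementation of local search, with a much longer analysis.
None of these algorithms computes the full greedy MIS.

Several ideas in our analysis have earlier sources.
Processing the ordering in geometrically growing pieces is due to Blelloch, Fineman and Shun~\cite{BFS12}, and CCMU combined it with graph exponentiation.
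Sets reachable by paths of decreasing rank were introduced by Nguyen and Onak~\cite{NO08}.
With high probability they have size $2^{\cO(\Delta)}\log n$; see Vardi~\cite{Var17}.
Yoshida, Yamamoto and Ito~\cite{YYI09} bounded the average number of recursive calls of greedy MIS by modifying the permutation and counting preimages, and our proof is in that spirit.

The principle that a vertex able to extend a dependency could instead have eliminated it underlies the $\cO(\log n)$ depth bounds of Fischer and Noever~\cite{FN18} and of Mitrovi\'c and Sheu~\cite{MS26}, as well as the supermartingales in~\cite{DMM24,DMM26}.
On trees, DMMR~\cite{DMMR26} combine it with geometric rank intervals and with survival events that ignore a vertex's own rank.
To our knowledge, the degree-free tail bound on whole dependency sets in Lemma~\ref{lem:tail} and its proof by disjoint events are new.

\section{Techniques}\label{sec:techniques}

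\subsection{Computational features of MPC}

With local memory $n^\delta$, a list of $\poly(n)$ items can be sorted in $\cO(1)$ rounds and linear total memory~\cite{Goo99,GSZ11}.
We use the following standard consequence, proved in Appendix~\ref{sec:deferred}.

\begin{lemma}[Aggregation and lookup]\label{lem:primitives}
Let $K\le\poly(\log n)$.
The following tasks on $X\le\poly(n)$ items take $\cO(1)$ rounds.
\begin{enumerate}
\item[(a)] Given key--value pairs, compute the sum or minimum of the values of each key, using $\cO(X)$ words.
\item[(b)] Given records of $K$ words with distinct keys, and requests that each name a key, answer every request with a copy of its record, using $\cO(KX)$ words.
\end{enumerate}
\end{lemma}

If each vertex of a directed graph knows the vertices within distance $\ell$ from it, one batch of lookups gives it those within distance $2\ell$.
This is \emph{graph exponentiation}~\cite{LW10}.

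\subsection{Randomized greedy MIS on bounded degree graphs}

Give the vertices random ranks in $(0,1]$, and suppose that the ranks up to $t$ have been processed.
The usual analysis shows that the surviving vertices with ranks in $(t,3t/2]$ induce a graph of degree $\cO(\log n)$.
That bound alone does not make dependencies small.
CCMU therefore split such a graph again into $\cO(\log^2\log n)$ chunks and prove that each chunk shatters.
With extra memory, they instead appeal to~\cite{FN18}.

We bound the dependencies directly.
If $v$ depends on $k$ other survivors, there is a connected sequence $v,v_1,\dots,v_k$ of survivors with decreasing ranks.
Imagine moving the ranks of $v_1,\dots,v_k$ into $(0,t]$ and reversing their order.
This interval is twice as long, so the new event is $2^k$ times as likely.
Moreover, the sequence can now be read off from the ranks, so the new events are disjoint and their probabilities add up to at most 1.
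The original probabilities thus add up to at most $2^{-k}$.
Each vertex therefore depends on $\cO(\log n)$ others, and it collects them in $\cO(\log\log n)$ rounds.

\subsection{Correlation clustering on bounded arboricity graphs}

A cluster of an optimum clustering has at least as many positive as negative edges, which limits it to $4\lambda$ vertices.
So the optimum already cuts most edges at a vertex of much larger degree, and we can afford to cut them all.
To the remaining graph we apply \PIVOT{}.

\begin{theorem}[Ailon, Charikar and Newman~\cite{ACN08}]\label{thm:pivot}
Let $G$ be a complete signed graph, and let $I$ be the greedy MIS of $(V,E^+)$ under a uniformly random ordering.
Open a cluster for each vertex of $I$, and put every other vertex into the cluster of its earliest neighbor in $I$.
The expected cost is at most $3\cdot\OPT(G)$.
\end{theorem}

\section{Randomized greedy MIS on bounded degree graphs}\label{sec:mis}

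In this section $G$ is an unsigned graph with $n$ vertices, $m$ edges and degrees at most $\Delta$, where $1\le\Delta\le n$.
The vertices have independent uniform \emph{ranks} $r(v)\in(0,1]$, which are almost surely distinct and induce a uniformly random ordering.
\emph{Greedy} scans the vertices by increasing rank and \emph{selects} a vertex if it has selected none of its neighbors.
A selected vertex of rank at most $t$ is \emph{selected by time $t$}.

Fix a \emph{window} $(t,t+h]\subseteq(0,1]$.
Let $W$ be the set of vertices that have their rank in the window and no neighbor selected by time $t$.
For $v\in W$, the \emph{dependency set} $D(v)$ consists of $v$ and all vertices reachable from $v$ by a path in $G[W]$ along which ranks decrease.
For $v\notin W$, put $D(v)=\emptyset$.

\begin{lemma}[Dependency sets are small]\label{lem:tail}
For every vertex $v$ and integer $k\ge1$,
\[
\Pr\bigl[\,|D(v)|>k\,\bigr]\le\left(\frac{h}{\max\{t,1/\Delta\}}\right)^{k}.
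\]
\end{lemma}

\begin{proof}
Call a sequence $\sigma=(v_0,v_1,\dots,v_k)$ of distinct vertices \emph{connected} if $v_0=v$ and each later term is adjacent to some term before it.
For such a $\sigma$, let $A_\sigma$ be the event that greedy, run on $G-\sigma$, selects no neighbor of $v_0,\dots,v_k$ by time $t$.
This event depends only on the ranks outside $\sigma$.
Let $Q=\sum_\sigma\Pr[A_\sigma]$, summed over all connected sequences.

Suppose $|D(v)|>k$, and let $\sigma$ list the $k+1$ vertices of largest rank in $D(v)$, in decreasing order of rank.
It starts with $v$.
Every other term has a predecessor on a decreasing path from $v$, and that predecessor comes before it in $\sigma$.
So $\sigma$ is connected.
All its ranks exceed $t$, so greedy acts identically on $G$ and $G-\sigma$ up to time $t$.
As $\sigma$ lies in $W$, the event $A_\sigma$ holds.
In addition $t+h\ge r(v_1)>\dots>r(v_k)>t$.
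For a fixed $\sigma$, this last event has probability $h^k/k!$ and is independent of $A_\sigma$.
A union bound gives
\[
\Pr\bigl[\,|D(v)|>k\,\bigr]\le Q\cdot\frac{h^k}{k!}.
\]
Given $v_0,\dots,v_{i-1}$, there are at most $i\Delta$ choices for $v_i$, so $Q\le k!\,\Delta^k$.
It remains to show that $Q\le k!/t^k$ when $t>0$.

Consider the events
\[
B_\sigma=A_\sigma\cap\{r(v_1)<\dots<r(v_k)\le t\},
\qquad\text{for which}\qquad
\Pr[B_\sigma]=\Pr[A_\sigma]\cdot\frac{t^k}{k!}.
\]
It suffices to show that they are pairwise disjoint.
We do so with a procedure that sees only $G$, $v$ and the ranks, and outputs $\sigma$ whenever $B_\sigma$ holds.
\begin{quote}
Start with the list $L=(v)$ and the set $J=\emptyset$.
Scan the vertices $u\ne v$ of rank at most $t$ by increasing rank.
If $u$ has a neighbor in $J$, skip it.
Otherwise, append $u$ to $L$ if it has a neighbor in $L$, and add $u$ to $J$ if it has none.
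Output $L$.
\end{quote}
Assume $B_\sigma$.
We claim that at every step, $J$ is the set selected so far by greedy on $G-\sigma$, and $L$ is $v$ followed by the terms of $\sigma$ scanned so far.
This is true at the start.
Let $u$ be the next vertex scanned.
\begin{itemize}
\item Suppose $u=v_i$.
Then $L=(v_0,\dots,v_{i-1})$ by the order of the ranks.
The vertex $u$ has no neighbor in $J$ by $A_\sigma$, and it has one in $L$ because $\sigma$ is connected.
So it is appended to $L$.
\item Suppose $u\notin\sigma$.
If $u$ has a neighbor in $J$, both the procedure and greedy on $G-\sigma$ skip it.
Otherwise greedy on $G-\sigma$ selects it.
By $A_\sigma$ it then has no neighbor in $\sigma$, hence none in $L$, and it is added to $J$.
\end{itemize}
This proves the claim.
All of $v_1,\dots,v_k$ are scanned, so the output is $\sigma$.
\end{proof}

Algorithm~\ref{alg:mis} chooses its windows so that this bound is at most $2^{-k}$.

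\begin{algorithm}[htbp]
\caption{Greedy MIS in Model~\ref{model}}\label{alg:mis}
\begin{algorithmic}[1]
\State $I\gets\emptyset$, \ $t\gets0$, \ $K\gets\lceil(c+3)\log_2n\rceil$
\While{$t<1$}
  \State $h\gets\min\bigl\{1-t,\ \tfrac12\max\{t,1/\Delta\}\bigr\}$
  \State $W\gets$ the vertices with rank in $(t,t+h]$ and no neighbor in $I$
  \State For all $v\in W$: $R(v)\gets\{v\}\cup\{\text{neighbors of $v$ in $W$ of smaller rank}\}$\label{line:init}
  \State Repeat $\lceil\log_2K\rceil$ times, for all $v\in W$ at once: $R(v)\gets\bigcup_{u\in R(v)}R(u)$\label{line:double}
  \State For all $v\in W$: add $v$ to $I$ if greedy on $G[R(v)]$ selects $v$\label{line:decide}
  \State $t\gets t+h$
\EndWhile
\State \textbf{Return} $I$
\Statex \emph{Overflow:} if any $R(v)$ ever has more than $K$ vertices, abandon the loop and run greedy on $G$ one vertex at a time, with the same ranks.
\end{algorithmic}
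\end{algorithm}

\begin{theorem}[Randomized greedy MIS]\label{thm:mis}
Algorithm~\ref{alg:mis} always returns the greedy MIS.
It runs in Model~\ref{model} with $\cO(m+n\log^2n)$ words in total, and with high probability it takes $\cO(\log\Delta\cdot\log\log n)$ rounds.
\end{theorem}

\begin{proof}
\textbf{Correctness.}
We may assume that there is no overflow and, by induction, that $I$ is the set selected by time $t$ when an iteration starts.
A vertex of the window outside $W$ has a selected neighbor, so it is rightly left out.

Let $v\in W$.
After $j$ repetitions in line~\ref{line:double}, $R(v)$ is the set of vertices reachable from $v$ by a decreasing path in $G[W]$ with at most $2^j$ edges.
At the end $2^j\ge K$ and $|R(v)|\le K$.
Hence no decreasing path from $v$ has $K$ edges, and $R(v)=D(v)$.

Now let $u\in D(v)$, and let $w$ be a neighbor of $u$ of smaller rank that greedy on $G$ selects.
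Then $r(w)>t$ because $u\in W$, and $w$ has no selected neighbor.
So $w\in W$, and therefore $w\in D(v)$.
By induction on rank, greedy on $G$ and greedy on $G[D(v)]$ agree on all of $D(v)$.
Thus line~\ref{line:decide} decides $v$ correctly.

\smallskip\noindent\textbf{Probability of overflow.}
The windows do not depend on the ranks.
After two of them $t=1/\Delta$, and from then on $t$ grows by a factor $3/2$ until it reaches 1.
So there are at most $2+\lceil\log_{3/2}\Delta\rceil\le2n$ windows.
Since $R(v)\subseteq D(v)$, an overflow requires $|D(v)|>K$ for some vertex and some window.
By Lemma~\ref{lem:tail}, this has probability at most $2n^2\cdot2^{-K}\le n^{-c}$.

\smallskip\noindent\textbf{MPC implementation.}
Reserve $\cO(K^2)$ words on one machine for each vertex.
By Lemma~\ref{lem:primitives}, in $\cO(1)$ rounds we find $W$, check the sizes of the sets in line~\ref{line:init}, and gather these sets.
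In each repetition of line~\ref{line:double}, a vertex requests at most $K$ sets of size at most $K$.
For line~\ref{line:decide}, it requests the initial sets of the members of $R(v)$, which describe all edges of $G[R(v)]$.
A window therefore takes $\cO(\log K)=\cO(\log\log n)$ rounds and $\cO(m+nK^2)$ words.
After an overflow, greedy takes $\cO(n)$ rounds and $\cO(m+n)$ words.
\end{proof}

\begin{remark}[Ranks need not be stored]\label{rem:ranks}
The algorithm uses only the ordering of the vertices and the window of each rank.
Given a uniformly random ordering $\pi$, draw $n$ independent uniform numbers and assign the $i$-th smallest to the $i$-th vertex of $\pi$.
The resulting ranks are independent and uniform.
Only the windows of these numbers matter, so it suffices to draw and sort $n$ window indices, each with probability equal to the length of the window.
Theorem~\ref{thm:mis} thus also applies to a random ordering supplied as input.
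To generate $\pi$, sort the vertices by random $\cO(\log n)$-bit keys, and redraw all keys in the unlikely event of a tie.
\end{remark}

\section{Structural properties for correlation clustering}\label{sec:structural}

Let $G$ be a complete signed graph whose positive edges have arboricity at most $\lambda$.

\begin{lemma}[Optimum clusters are small]\label{lem:size}
Every cluster of an optimum clustering of $G$ has at most $4\lambda$ vertices.
\end{lemma}

\begin{proof}
Take a cluster with $s\ge2$ vertices.
Breaking it into singletons does not lower the cost, so at least half of its $\binom s2$ pairs are positive.
Hence $s(s-1)/4\le\lambda(s-1)$.
\end{proof}

CCMU remove one vertex at a time and obtain $4\lambda-2$ for some optimum clustering.
Their charging argument, which follows, needs only $4\lambda$.

\begin{theorem}[Ignoring high-degree vertices; CCMU~\cite{CCMU21}]\label{thm:reduction}
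Let $\eps>0$, let $H=\{v: d(v)>\frac{8(1+\eps)}{\eps}\lambda\}$, and let $G'=G-H$.
If $\cA$ is an $\alpha$-approximation algorithm, then
\[
\cost\bigl(\{\{v\}:v\in H\}\cup\cA(G')\bigr)\le\max\{1+\eps,\alpha\}\cdot\OPT(G).
\]
If the guarantee of $\cA$ holds in expectation, then so does this inequality.
\end{theorem}

\begin{proof}
Let $F$ be the set of positive edges with an endpoint in $H$.
Summing degrees over $H$ gives $2|F|\ge\frac{8(1+\eps)}{\eps}\lambda|H|$.
By Lemma~\ref{lem:size}, an optimum clustering leaves at most $4\lambda|H|\le\frac{\eps}{1+\eps}|F|$ edges of $F$ uncut.
It also pays at least $\OPT(G')$ on the pairs inside $V\setminus H$.
Therefore
\[
\OPT(G)\ge\frac{|F|}{1+\eps}+\OPT(G').
\]
The clustering in the statement costs $|F|+\cost(\cA(G'))$.
This cost, or its expectation, is at most $|F|+\alpha\cdot\OPT(G')\le\max\{1+\eps,\alpha\}\cdot\OPT(G)$.
\end{proof}

\section{Minimizing disagreements in bounded arboricity graphs}\label{sec:application}

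\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be a complete signed graph whose positive edges have arboricity at most $\lambda$.
There is an algorithm in Model~\ref{model} that returns a clustering of expected cost at most $3\cdot\OPT(G)$ and, with high probability, takes $\cO(\log\lambda\cdot\log\log n)$ rounds.
\end{theorem}

\begin{proof}
Make every vertex of degree above $12\lambda$ a singleton, and let $G'$ be the signed graph on the other vertices.
Run Algorithm~\ref{alg:mis} with $\Delta=\min\{12\lambda,n\}$ on the positive edges of $G'$, keeping the singletons as isolated vertices so that $n$ is unchanged.
Assign each unselected vertex to its earliest selected neighbor in $G'$.

Computing the degrees and the assignment takes $\cO(1)$ rounds by Lemma~\ref{lem:primitives}, so Theorem~\ref{thm:mis} gives the round bound.
On $G'$ the output always equals that of \PIVOT{}, which is an expected 3-approximation by Theorem~\ref{thm:pivot}.
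Theorem~\ref{thm:reduction} with $\eps=2$ and $\alpha=3$ gives the bound on the cost.
\end{proof}

\section{Conclusions and open questions}\label{sec:conclusion}

Within a window of ranks $(t,3t/2]$, the dependency sets of randomized greedy MIS have geometric tails on every graph.
With this fact, graph exponentiation alone simulates \PIVOT{} fast enough to give the theorem of CCMU.
Our argument does not settle the following two questions from their paper.

\begin{question}
Do $\cO(\log\log n)$ rounds suffice for randomized greedy MIS in Model~\ref{model} when the degrees are polylogarithmic?
\end{question}

Theorem~\ref{thm:mis} gives $\cO(\log^2\log n)$ in this case, where CCMU had $\cO(\log^3\log n)$.

\begin{question}
Can the product in Theorem~\ref{thm:mis} be replaced by the sum $\cO(\log\Delta+\log\log n)$?
\end{question}

By Lemma~\ref{lem:tail}, a dependency set has constant expected size.
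Most vertices therefore finish their window in $\cO(1)$ rounds, and it may be possible to overlap consecutive windows.

\begin{thebibliography}{99}

\bibitem{ACN08} N.~Ailon, M.~Charikar and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{Journal of the ACM} 55(5), 2008.

\bibitem{BBC04} N.~Bansal, A.~Blum and S.~Chawla.
Correlation clustering.
\emph{Machine Learning} 56, 2004.

\bibitem{BCMT22} S.~Behnezhad, M.~Charikar, W.~Ma and L.-Y.~Tan.
Almost 3-approximate correlation clustering in constant rounds.
FOCS 2022. arXiv:2205.03710.

\bibitem{BFS12} G.~Blelloch, J.~Fineman and J.~Shun.
Greedy sequential maximal independent set and matching are parallel on average.
SPAA 2012. arXiv:1202.3205.

\bibitem{CCMU21} M.~Cambus, D.~Choo, H.~Miikonen and J.~Uitto.
Massively parallel correlation clustering in bounded arboricity graphs.
DISC 2021, LIPIcs 209, 15:1--15:18. arXiv:2102.11660.

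\bibitem{CLPTYZ24} V.~Cohen-Addad, D.~R.~Lolck, M.~Pilipczuk, M.~Thorup, S.~Yan and H.~Zhang.
Combinatorial correlation clustering.
STOC 2024. arXiv:2404.05433.

\bibitem{DMM24} M.~Dalirrooyfard, K.~Makarychev and S.~Mitrovi\'c.
Pruned Pivot: correlation clustering algorithm for dynamic, parallel, and local computation models.
ICML 2024. arXiv:2402.15668.

\bibitem{DMM26} M.~Dalirrooyfard, K.~Makarychev and S.~Mitrovi\'c.
A simple average-case analysis of recursive randomized greedy MIS.
arXiv:2604.01462, 2026.

\bibitem{DMMR26} M.~Dalirrooyfard, K.~Makarychev, S.~Mitrovi\'c and S.~Ramachandran.
Randomized greedy MIS is fast at every node of a tree.
arXiv:2611.10215, 2026.

\bibitem{FN18} M.~Fischer and A.~Noever.
Tight analysis of parallel randomized greedy MIS.
SODA 2018. arXiv:1707.05124.

\bibitem{Goo99} M.~T.~Goodrich.
Communication-efficient parallel sorting.
\emph{SIAM Journal on Computing} 29(2), 1999.

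\bibitem{GSZ11} M.~T.~Goodrich, N.~Sitchinava and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
ISAAC 2011.

\bibitem{KSV10} H.~Karloff, S.~Suri and S.~Vassilvitskii.
A model of computation for MapReduce.
SODA 2010.

\bibitem{LW10} C.~Lenzen and R.~Wattenhofer.
Brief announcement: exponential speed-up of local algorithms using non-local communication.
PODC 2010.

\bibitem{MS26} S.~Mitrovi\'c and W.-H.~Sheu.
Tight query depth of recursive randomized greedy MIS.
arXiv:2611.29854, 2026.

\bibitem{NO08} H.~N.~Nguyen and K.~Onak.
Constant-time approximation algorithms via local improvements.
FOCS 2008.

\bibitem{Var17} S.~Vardi.
A note on the size of query trees.
arXiv:1708.00510, 2017.

\bibitem{YYI09} Y.~Yoshida, M.~Yamamoto and H.~Ito.
An improved constant-time approximation algorithm for maximum matchings.
STOC 2009.

\end{thebibliography}

\appendix

\section{Deferred proofs}\label{sec:deferred}

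\begin{proof}[Proof of Lemma~\ref{lem:primitives}]
In (b), pad each request to $K$ words and tag it with its sender.
In both tasks, sort the items by key, so that each key occupies consecutive machines.
Arrange these machines, in order, as the leaves of a tree of fan-out $\lceil n^{\delta/2}\rceil$ and depth $\cO(1/\delta)$.

Only the first and last key of a subtree can also occur outside it.
Each node therefore passes at most two partial aggregates, or at most two records, to its parent.
One pass up the tree and one pass down bring every leaf the aggregate or record of each of its keys.
A node handles $\cO(Kn^{\delta/2})$ words in these passes, which fits in its memory.
Finally, the answered requests return to their senders.
\end{proof}

\end{document}
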